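# Competing with Every Isotropic Gaussian Process via Expert Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Gaussian process regression requires a covariance kernel, and existing aggregation guarantees cover finite grids or parametric families of kernels. We determine the cost of competing with the best kernel in hindsight when only a symmetry is prescribed. For all isotropic kernels of bounded variance on $\mathbb R^d$, $d\ge2$, the minimax log-loss regret is $T^{2/(d+1)}$ up to a factor $\log^2T$. The upper bound allows adaptively chosen inputs of polynomial precision and arbitrary real responses. For all stationary kernels the regret is at least linear, and for kernels that are isotropic in every dimension it is $\Theta(\log^3T)$. One aggregate attains both upper bounds and also adapts to the smoothness of the kernel. When the data come from a Gaussian process, we find the minimax excess risk up to constants in terms of the orbits of the symmetry group. We also show that an unknown isotropic covariance adds only a lower-order term to the risk of kriging.

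## 1 Introduction

A Gaussian process (GP) turns a data stream into a sequence of predictive distributions, and the quality of these predictions depends on its kernel. The kernel is rarely known. One usually picks a family with a few parameters, such as the squared-exponential or Matérn family, and learns the parameters from the data.

Jun and Ohn (2026) treat this choice as prediction with expert advice. Each kernel defines a Bayesian expert, and weighting $K$ experts by their annealed losses costs at most $\log K$. They apply this to a grid of bandwidths, and they leave continuous families of priors as a direction for future work.

For GP priors, the natural form of that question drops the parametric family altogether. A modeler may have good reason to believe that covariance depends only on distance, and no reason to prefer any formula for it. Can a learner predict as well as the best GP with that symmetry?

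The answer depends sharply on the symmetry. For kernels of variance at most one, and inputs that are either equal or at least $T^{-3}$ apart, we prove the following.

| Class of kernels | Minimax regret over $T$ rounds |
|---|---|
| Stationary | $\gtrsim T$ |
| Isotropic in $\mathbb R^d$, $d\ge2$ | $T^{2/(d+1)}$, up to a factor $\log^2T$ |
| Isotropic in every dimension | $\asymp\log^3T$ |

Thus the best isotropic GP can be matched at cost $T^{2/3}$ in the plane and $T^{1/2}$ in space, and the cost falls as the dimension grows.

The main difficulty is that the responses may be aligned with the error made in discretizing the kernel. We remove this alignment by giving the experts rank-one corrections built from rows of kernel differences. If a residual correlates with such a row, adding the correction gains more likelihood than it costs in prior weight. Otherwise, the discretization error acts on the residual as it would on white noise.

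The paper makes three contributions.

- We prove a general regret bound for sums of convex hulls of kernels. From it we obtain one horizon-free aggregate that competes with every isotropic GP on every stream.
- We prove matching lower bounds. For isotropic kernels of mean-square smoothness $\beta$, the minimax regret is $T^{2/(d+1+4\beta)}$ up to a factor $\log^2T$, and the aggregate attains it without knowing $\beta$.
- For random designs, we give the exact order of the minimax excess Kullback–Leibler (KL) risk under a symmetry group. If kriging with the true isotropic covariance has cumulative risk $\Gamma$, our aggregate has risk $\Gamma+O((1+\Gamma)^{2/(d+1)}\log^2T)$.

Section 2 gives the setting and related work, and Section 3 constructs the aggregate. Section 4 states the regret bounds, Section 5 applies them to kriging, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

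### 2.1 Notation

Let $[K]:=\{1,\dots,K\}$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and, where these appear, on $\beta$, the group $G$ and the bound on the design density. Statements about minimax rates are for all sufficiently large $T$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The norm of $\mathcal L_2(\mathbb R^d)$ is $\|\cdot\|_2$, and that of $\mathcal L_2(\mathbb B)$ is $\|\cdot\|_{\mathbb B}$, where $\mathbb B:=\{z:\|z\|\le\sqrt d\}$. Mutual information is denoted by $\mathsf I$. Kernels are symmetric and positive semidefinite.

### 2.2 Online aggregation of Gaussian process experts

At round $t$, the learner sees $X_t\in[0,1]^d$, announces a density $\mathsf p_t$, and then sees $Y_t\in\mathbb R$. The stream may be chosen adaptively. Write $Y=(Y_1,\dots,Y_T)^\top$ and $K_c=(c(X_s,X_t))_{s,t\in[T]}$.

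A GP expert has a kernel $c$ and a noise variance $\varsigma^2$, and announces its posterior predictive density. Its cumulative log-loss, which is the annealed loss of Jun and Ohn (2026) with $\gamma=1$, is

$$
\Lambda_T(c,\varsigma^2)=\tfrac12\{Y^\top A^{-1}Y+\log\det(2\pi A)\},\qquad A=K_c+\varsigma^2I.
$$

The comparators have noise variance one, and the regret against $c$ is

$$
\mathcal R_T(c):=-\sum_{t=1}^T\log\mathsf p_t(Y_t)-\Lambda_T(c,1).
$$

Let $\delta_T$ be the minimum of $1$ and all nonzero distances among $X_1,\dots,X_T$. The minimax regret of a class $\mathcal K$ is

$$
\mathcal R_T^\star(\mathcal K):=\inf_{\text{learners}}\ \sup_{\text{streams with }\delta_T\ge T^{-3}}\ \sup_{c\in\mathcal K}\mathcal R_T(c).
$$

Given countably many experts $(c_k,\varsigma_k^2)$ with predictive densities $\mathsf p_{t,k}$ and initial weights $\omega_{1,k}$, the aggregate is

$$
\mathsf p_t=\sum_k\omega_{t,k}\mathsf p_{t,k},\qquad\omega_{t+1,k}\propto\omega_{t,k}\mathsf p_{t,k}(Y_t).\tag{1}
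$$

Since $\prod_t\mathsf p_t(Y_t)=\sum_k\omega_{1,k}\prod_t\mathsf p_{t,k}(Y_t)$, for every $k$,

$$
-\sum_{t=1}^T\log\mathsf p_t(Y_t)\le\Lambda_T(c_k,\varsigma_k^2)+\log(1/\omega_{1,k}).\tag{2}
$$

### 2.3 Kernel classes

A continuous stationary kernel has the form $c(x,x')=c(x-x')$ with $c(z)=\int e^{i\xi\cdot z}\rho(d\xi)$, where the spectral measure $\rho$ is finite and symmetric. It is isotropic if $\rho$ is rotation invariant. In that case (Schoenberg, 1938),

$$
c(z)=\int_{[0,\infty)}\Omega_d(a\|z\|)\,\mu(da),\qquad\Omega_d(u):=\mathbb E\cos(uU_1),
$$

where $U$ is uniform on the unit sphere. We call $\mu$ the radial measure of $c$. For $u\ge0$ and $k\ge0$,

$$
|\Omega_d^{(k)}(u)|\le1,\qquad|\Omega_d^{(k)}(u)|\le C_{k,d}(1+u)^{-(d-1)/2}.\tag{3}
$$

For $k=0$, the second bound is the classical decay of Bessel functions. The other cases follow from $\Omega_d'(u)=-(u/d)\Omega_{d+2}(u)$.

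Let $G$ be a closed subgroup of $O(d)$ containing $-I$. For $\beta\ge0$, define

$$
\mathcal K_G^\beta:=\Big\{c:\ \rho\text{ is }G\text{-invariant},\ \int(1+\|\xi\|)^{2\beta}\rho(d\xi)\le1\Big\}.
$$

We write $\mathcal K_{\rm iso}^\beta$ for $G=O(d)$ and $\mathcal K_{\rm sta}^\beta$ for $G=\{\pm I\}$. When $\beta=0$, the moment condition says only that $c(0)\le1$.

The radial functions that are kernels in every dimension are the scale mixtures $c(z)=\int e^{-a\|z\|^2}\nu(da)$ (Schoenberg, 1938). They include the Matérn, rational quadratic and powered exponential kernels, together with their sums and products. Let $\mathcal K_{\rm mix}$ be the set of scale mixtures with $c(0)\le1$.

We measure the strength of a symmetry as follows. Let $E(\xi)$ be the set of points at distance less than one from the orbit $G\xi$, and let $w(\xi)$ be its volume. We say that $(G,\beta)$ has *index* $\alpha\ge0$ if there is a maximal family of pairwise disjoint sets $E(\xi_1),E(\xi_2),\dots$ such that

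$$
(1+\|\xi_j\|)^{2\beta}\,w(\xi_j)^{1/2}\asymp j^{\alpha}.\tag{4}
$$

For $O(d)$, take $\|\xi_j\|=2(j-1)$. Then $w(\xi_j)\asymp j^{d-1}$, so $\alpha=2\beta+(d-1)/2$. For $\{\pm I\}$, order any maximal family by norm. Then $w(\xi_j)\asymp1$ and $1+\|\xi_j\|\asymp j^{1/d}$, so $\alpha=2\beta/d$.

### 2.4 Further related work

**Sequential GP prediction.** Kakade et al. (2005) and Seeger et al. (2008) bound the cumulative log-loss of a GP with a fixed kernel, and Ohn (2026) studies approximate posteriors. The guarantees closest to ours are those of Lu et al. (2023) and Jun and Ohn (2026), which compete with finitely many kernels. Learning finitely many hyperparameters is studied by, among others, van der Vaart and van Zanten (2009) and Qaqish et al. (2026). We are not aware of earlier minimax regret rates for the classes of Section 2.3.

**Nonparametric kernel learning.** Shapiro and Botha (1991), Hall et al. (1994), Im et al. (2007) and Wilson and Adams (2013) fit flexible covariances through their spectra. Stein (1988) and Putter and Young (2001) prove that kriging with a wrong or estimated covariance is asymptotically efficient, under equivalence or contiguity conditions. Our efficiency result concerns cumulative KL risk with noisy observations and needs no such condition. Multiple kernel learning (Lanckriet et al., 2004; Micchelli and Pontil, 2005) also optimizes over convex hulls of kernels, with a regularized risk in place of the marginal likelihood.

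**Tools.** Sparse approximation of convex hulls goes back to Maurey (Pisier, 1981). Makovoz (1996) localized the argument, and Siegel and Xu (2024) added higher-order approximation. Moment matching is standard for mixtures (Ghosal and van der Vaart, 2001). Our correction step combines two-part codes (Barron and Cover, 1991) with the idea behind weak regularity (Frieze and Kannan, 1999), namely adding structure until the residual looks random. The link between cumulative KL risk, entropy and mutual information is developed by Haussler and Opper (1997) and Yang and Barron (1999).

## 3 Expert aggregation over kernel classes

### 3.1 Experts with rank-one corrections

Fix a horizon $T$, a finite input set $\mathcal Z$, a finite dictionary $\mathcal B$ of kernels on $\mathcal Z$, and a noise variance $\varsigma^2\ge1$. Let $\mathcal G$ be the set of functions

$$
g_{b,b',z}(\cdot):=\frac{b(\cdot,z)-b'(\cdot,z)}{\sqrt T\,\|b-b'\|_\infty},\qquad b,b'\in\mathcal B,\ z\in\mathcal Z,\tag{5}
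$$

with $0/0=0$. An expert is a list $(b_1,\dots,b_M;g_1,\dots,g_J)$ with $M,J\ge0$, $b_i\in\mathcal B$ and $g_j\in\mathcal G$. It has noise variance $\varsigma^2$ and kernel

$$
\sum_{i=1}^Mb_i(z,z')+\sum_{j=1}^Jg_j(z)g_j(z').
$$

Its initial weight is $\frac14(2|\mathcal B|)^{-M}(2|\mathcal G|)^{-J}$. These weights sum to one. Every expert is an ordinary GP, fixed before the stream is seen.

### 3.2 The universal aggregate

Let $p:=\lceil d/2\rceil$. For an integer $N\ge1$, let $\mathcal Z_N$ be the grid of mesh $N^{-2}$ in $[0,1]^d$. Let $\mathcal B_N$ consist of the kernels

$$
\sum_{i=1}^pv_i\,\Omega_d(a_i\|z-z'\|)\qquad\text{and}\qquad v_1e^{-a_1\|z-z'\|^2},
$$

with $a_i\in\{1/N,2/N,\dots,N\}$ and $v_i\in N^{-3}\mathbb Z\cap[0,N]$.

**Algorithm 1 (Universal aggregation of GP experts).**

1. For each pair of positive integers $(T,N)$, form the experts of Section 3.1 with $\mathcal Z_N$, $\mathcal B_N$ and $\varsigma^2=1+1/T$. These experts round each input to $\mathcal Z_N$.
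2. Multiply their initial weights by $1/\{T(T+1)N(N+1)\}$.
3. Pool all the experts and predict by (1).

The algorithm depends only on $d$.

## 4 Regret bounds for aggregation over kernel classes

### 4.1 Regret bound for sums of convex hulls

**Theorem 1 (Regret bound; sums of convex hulls).** *In the setting of Section 3.1, let $\lambda:=\log(2|\mathcal B|^2|\mathcal Z|)$. Let $\mathcal B_1,\dots,\mathcal B_M$ be subsets of $\mathcal B$ with diameters $\epsilon_1,\dots,\epsilon_M$ in the uniform norm, and let*

$$
c\in\operatorname{conv}(\mathcal B_1)+\dots+\operatorname{conv}(\mathcal B_M).
$$

*For every stream of length $T$ in $\mathcal Z\times\mathbb R$, some expert $k$ satisfies*

$$
\Lambda_T(c_k,\varsigma^2)+\log(1/\omega_{1,k})\le\Lambda_T(c,\varsigma^2)+\lambda(M+2)+(4\lambda+3)\,T^2\sum_{i=1}^M\epsilon_i^2.
$$

By (2), this bounds the regret of the aggregate. The bound is quadratic in the diameters and does not involve the size of the responses.

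### 4.2 Regret bound for isotropic kernels

For an isotropic kernel with radial measure $\mu$, let $\mu_n:=\mu([n,n+1))$ be the mass of the $n$-th frequency shell. Define its effective dimension by

$$
D_T(c):=\sum_{n\ge0}\min\{T\mu_n,(n+1)^{d-1}\}\le Tc(0).
$$

**Theorem 2 (Regret bound; isotropic kernels).** *For every $T$, every stream and every continuous isotropic kernel $c$, Algorithm 1 satisfies the following bounds, with $L:=\log\{2T(1+c(0))/\delta_T\}$.*

*(a) If $d\ge2$, then for every finite set $S$ of nonnegative integers,*

$$
\mathcal R_T(c)\lesssim L^2\Big\{1+|S|+\Big(T\sum_{n\notin S}\mu_n\Big)^{2/(d+1)}\Big\}.
$$

*(b) If $d\ge2$, then $\mathcal R_T(c)\lesssim L^2(1+D_T(c))^{2/(d+1)}$.*

*(c) If $c$ is a scale mixture, then $\mathcal R_T(c)\lesssim L^3$ for every $d\ge1$.*

The kernel may be chosen after the whole stream is seen. For example, it may maximize the marginal likelihood over $\mathcal K_{\rm iso}^0$.

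### 4.3 Minimax regret

**Theorem 3 (Minimax regret).** *Let $\beta\ge0$. For $d\ge2$,*

$$
T^{2/(d+1+4\beta)}\lesssim\mathcal R_T^\star(\mathcal K_{\rm iso}^\beta)\lesssim T^{2/(d+1+4\beta)}\log^2T.
$$

*For every $d\ge1$,*

$$
\mathcal R_T^\star(\mathcal K_{\rm sta}^\beta)\gtrsim T^{d/(d+2\beta)},\qquad\mathcal R_T^\star(\mathcal K_{\rm mix})\asymp\log^3T.
$$

*Algorithm 1 attains all the upper bounds. The lower bounds hold even if the inputs are revealed in advance.*

### 4.4 Discussion

The exponent $2/(d+1)$ has a simple explanation. There are about $m$ distinguishable shells at frequencies of order $m$. Giving one of them mass $1/m$ changes a typical covariance by $m^{-1}m^{-(d-1)/2}$, because averaging over directions causes cancellation. With $T^2$ pairs of observations, this change is visible while $T^2m^{-(d+1)}\gtrsim1$. Each visible shell costs the learner a constant.

A direct discretization does not give this rate for arbitrary responses. An entrywise error $\epsilon$ can be absorbed by adding $T\epsilon$ to the noise variance, at a cost of $T^2\epsilon$. Balancing this against an entropy of order $\epsilon^{-2/d}$ gives $T^{4/(d+2)}$, which is linear in the plane. The corrections (5) make the cost quadratic in the error.

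**Remark 4 (Input precision).** Some dependence on $\delta_T$ is needed, even for the kernels $e^{-a\|z\|^2}$. Keep an interval of very large values of $a$ that is very long on the logarithmic scale. Present a pair of inputs at a new location, with squared distance equal to the reciprocal of the interval's geometric midpoint. Up to arbitrarily small errors, the upper third of the interval gives the two responses covariance zero, and the lower third gives them covariance one. The maximum of these two densities has integral above one on a fixed ball. Hence, at some bounded response pair, one of them exceeds the learner's density by a constant factor. Keeping that third and repeating gives regret of order $T$.

**Remark 5 (Unknown noise level).** One may also mix over noise variances in $(1+1/T)^{\mathbb Z}$, rescaling the responses accordingly. Multiplying a covariance matrix by a factor in $[1,1+1/T]$ increases the loss by at most $1/2$. Theorem 2 then holds against every pair $(c,\varsigma^2)$, with $c$ replaced by $c/\varsigma^2$ and an additional term $O(\log\{T(2+|\log\varsigma|)\})$.

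## 5 Application to kriging with an unknown covariance

Suppose that

$$
Y_t=f(X_t)+\varepsilon_t,\qquad f\sim\mathrm{GP}(0,c),\qquad\varepsilon_t\overset{\rm i.i.d.}{\sim}\mathrm N(0,1),\qquad X_t\overset{\rm i.i.d.}{\sim}P_X,\tag{6}
$$

where the three sources of randomness are independent and $P_X$ has a bounded density on $[0,1]^d$. Taking expectations of log-likelihood ratios gives the cumulative predictive KL risk

$$
\mathsf{Risk}_T(c):=\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(\mathrm N(f(X_t),1),\mathsf p_t\big)=\Gamma_T(c)+\mathbb E\,\mathcal R_T(c),\tag{7}
$$

where $\Gamma_T(c):=\frac12\mathbb E\log\det(I+K_c)$. The term $\Gamma_T(c)$ is the risk of kriging with the true covariance, and no learner has smaller risk. The price of not knowing the covariance is therefore

$$
\mathcal E_T^\star(\mathcal K):=\inf_{\text{learners}}\sup_{c\in\mathcal K}\{\mathsf{Risk}_T(c)-\Gamma_T(c)\}.
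$$

The next theorem determines this price with no logarithmic gap.

**Theorem 6 (Minimax excess KL risk).** *If $(G,\beta)$ has index $\alpha$, then*

$$
\mathcal E_T^\star(\mathcal K_G^\beta)\asymp T^{1/(1+\alpha)}.
$$

*In particular, for all $d\ge1$ and $\beta\ge0$,*

$$
\mathcal E_T^\star(\mathcal K_{\rm iso}^\beta)\asymp T^{2/(d+1+4\beta)},\qquad\mathcal E_T^\star(\mathcal K_{\rm sta}^\beta)\asymp T^{d/(d+2\beta)}.
$$

For isotropic kernels with $d\ge2$, adversarial streams are thus harder than well-specified ones by at most a factor $\log^2T$. We can also compare the two terms in (7) for each individual covariance.

**Theorem 7 (Efficiency of the aggregate).** *Let $d\ge2$ and $T\ge2$. Under (6), for every $c\in\mathcal K_{\rm iso}^0$, Algorithm 1 satisfies*

$$
0\le\mathsf{Risk}_T(c)-\Gamma_T(c)\lesssim(1+\Gamma_T(c))^{2/(d+1)}\log^2T.
$$

*Hence $\mathsf{Risk}_T(c)/\Gamma_T(c)\to1$ whenever $\Gamma_T(c)/\log^6T\to\infty$, even if $c$ varies with $T$.*

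Stationarity alone gives no such guarantee. On $\mathcal K_{\rm sta}^0$ we have $\Gamma_T(c)\le T/2$, while Theorem 6 forces an excess risk of order $T$.

## 6 Conclusion

**Summary.** A learner can compete with all isotropic GPs at once, without a parametric form for the kernel or a model for the stream. The optimal cost is $T^{2/(d+1)}$ up to logarithmic factors, and it is smaller for smoother kernels. For the standard classes of GP priors, this answers the statistical part of the question of Jun and Ohn (2026) about continuous expert families.

**Future work.** Algorithm 1 is a countable mixture, and we do not know whether its regret can be attained in polynomial time. The power of the logarithm in the isotropic case of Theorem 3 is open. Our experts include nonstationary corrections, and it remains to decide whether a hyperprior on isotropic kernels alone attains the same rate on bounded adversarial responses.

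## Appendix A. Supporting lemmas

### A.1 Moment matching

**Lemma 8.** *Let $\nu$ be a finitely supported measure of mass $v$ on an interval of length $\ell$, and let $k\ge1$. Then $\nu$ is a convex combination of measures that are supported on at most $k$ of its atoms and share its moments of orders $0,\dots,k-1$. Any two measures $\nu',\nu''$ on the interval with these moments satisfy*

$$
\Big|\int h\,d(\nu'-\nu'')\Big|\le2v\,\frac{(\ell/2)^k}{k!}\sup|h^{(k)}|
$$

*for smooth $h$, where the supremum is over the interval.*

**Proof.** The nonnegative measures on the support of $\nu$ with the given moments form a bounded polytope defined by $k$ equations. Its vertices have at most $k$ nonzero coordinates. The inequality follows from Taylor's theorem at the midpoint. ∎

### A.2 Local norm of a kernel

**Lemma 9.** *If the spectral measure $\rho$ of $c$ gives mass at most $\eta$ to every open unit ball, then $\|c\|_{\mathbb B}^2\lesssim\eta\,c(0)$.*

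**Proof.** We have

$$
\|c\|_{\mathbb B}^2\lesssim\int c(z)^2e^{-\|z\|^2/2}dz=(2\pi)^{d/2}\iint e^{-\|\xi-\xi'\|^2/2}\rho(d\xi)\rho(d\xi').
$$

Covering $\mathbb R^d$ by a lattice of unit balls shows that the inner integral is $\lesssim\eta$. The total mass of $\rho$ is $c(0)$. ∎

### A.3 Information about the kernel

**Lemma 10.** *Suppose that $(G,\beta)$ has index $\alpha$ and that $T$ is large. There are an integer $J\asymp T^{1/(1+\alpha)}$ and kernels $c_\theta\in\mathcal K_G^\beta$, $\theta\in\{0,1\}^J$, with the following property. If $\theta$ is uniform and the data follow (6) with $c=c_\theta$, then $\mathsf I(\theta;Y\mid X)\gtrsim J$, where $X=(X_1,\dots,X_T)$.*

**Proof. Step 1: Construction.** With $E_j=E(\xi_j)$ and $w_j=w(\xi_j)$ as in (4), put

$$
\varphi_j(z):=\frac1{T\sqrt{w_j}}\int_{E_j}e^{i\xi\cdot z}d\xi,\qquad c_\theta:=\sum_{j=1}^J\theta_j\varphi_j.
$$

These kernels are real and $G$-invariant. The spectral moment of $c_\theta$ is at most

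$$
\frac1T\sum_{j\le J}\sqrt{w_j}\,(2+\|\xi_j\|)^{2\beta}\lesssim\frac{J^{1+\alpha}}T.
$$

This is at most one when $J$ is the integer part of a small multiple of $T^{1/(1+\alpha)}$. In particular, $|c_\theta|\le1$.

The sets $E_j$ are disjoint and $w_j\gtrsim1$, so the spectral density of $c=c_\theta$ is $\lesssim1/T$. By Plancherel's theorem, the $\varphi_j$ are orthogonal, and

$$
\|\varphi_j\|_2^2=(2\pi)^dT^{-2},\qquad\|c\|_2^2\lesssim T^{-1},\qquad\|c*h\|_2\lesssim T^{-1}\|h\|_2\tag{8}
$$

for all $h\in\mathcal L_2(\mathbb R^d)$.

**Step 2: A statistic correlated with $\theta_j$.** Fix $j$ and write $\varphi=\varphi_j$. Let $W$ have zero diagonal and off-diagonal entries $\varphi(X_s-X_t)$, and let $Q:=Y^\top WY$. Let $q$ be the density of $X_1-X_2$, which is bounded. Then

$$
\mathbb E[Q\mid\theta,X]=\sum_{s\ne t}(c\varphi)(X_s-X_t),\qquad\mathbb E[Q\mid\theta]=T(T-1)\sum_k\theta_k\langle\varphi_k,\varphi q\rangle.
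$$

If $\widehat P$ is the characteristic function of $P_X$, it follows that

$$
\operatorname{Cov}(Q,\theta_j)=\frac{T(T-1)}{4T^2w_j}\int_{E_j}\int_{E_j}|\widehat P(\xi-\xi')|^2\,d\xi\,d\xi'.
$$

For $\|\zeta\|\le d^{-1/2}$, we have $|\widehat P(\zeta)|^2=\mathbb E\cos(\zeta\cdot(X_1-X_2))\ge1/2$. The set $E_j$ is a union of unit balls, so it has volume $\gtrsim1$ within distance $d^{-1/2}$ of each of its points. Hence $\operatorname{Cov}(Q,\theta_j)\gtrsim1$.

**Step 3: The variance of $Q$.** We bound the three terms in the law of total variance. For the variation due to $\theta$, Bessel's inequality and (8) give

$$
\operatorname{Var}(\mathbb E[Q\mid\theta])\lesssim T^4\cdot T^{-2}\|\varphi q\|_2^2\lesssim1.
$$

For the variation due to $X$, the variance formula for a U-statistic and the Cauchy–Schwarz inequality give, for each $\theta$,

$$
\operatorname{Var}(\mathbb E[Q\mid\theta,X]\mid\theta)\lesssim T^2\|\varphi\|_2^2+T^3\|c\|_2^2\|\varphi\|_2^2\lesssim1.
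$$

For the remaining variation, let $A=I+K_c$ and let $K^\circ$ be the off-diagonal part of $K_c$. Then

$$
\operatorname{Var}(Q\mid\theta,X)=2\operatorname{tr}(AWAW)\le2\|AW\|_F^2\lesssim\|W\|_F^2+\|K^\circ W\|_F^2.
$$

By (8), $\mathbb E\|W\|_F^2\lesssim1$. Given $\theta$, $X_s$ and $X_t$, the entry

$$
(K^\circ W)_{st}=\sum_{u\notin\{s,t\}}c(X_s-X_u)\varphi(X_u-X_t)
$$

is a sum of i.i.d. terms. Its second moment is at most $T$ times the second moment of one term plus $T^2$ times the squared mean of one term.

For $s\ne t$, that mean is $(c*h)(X_s)$, where $h$ is $\varphi(\cdot-X_t)$ times the design density. Averaging over $X_s$ and $X_t$ and using (8),

$$
\mathbb E(K^\circ W)_{st}^2\lesssim T\cdot T^{-1}\|\varphi\|_2^2+T^2\cdot T^{-2}\|\varphi\|_2^2\lesssim T^{-2}.
$$

For $s=t$, we use $|c|\le1$ and the Cauchy–Schwarz inequality to get

$$
\mathbb E(K^\circ W)_{tt}^2\lesssim T\|\varphi\|_2^2+T^2\cdot T^{-1}\|\varphi\|_2^2\lesssim T^{-1}.
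$$

Summing over the entries shows that $\operatorname{Var}(Q)\lesssim1$.

**Step 4: Mutual information.** By Pinsker's inequality and the Cauchy–Schwarz inequality,

$$
\mathsf I(\theta_j;X,Y)\ge2\operatorname{Var}(\mathbb E[\theta_j\mid X,Y])\ge\frac{2\operatorname{Cov}(Q,\theta_j)^2}{\operatorname{Var}(Q)}\gtrsim1.
$$

The coordinates of $\theta$ are independent of each other and of $X$. Therefore $\mathsf I(\theta;Y\mid X)=\mathsf I(\theta;X,Y)\ge\sum_j\mathsf I(\theta_j;X,Y)\gtrsim J$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

Identify $g\in\mathcal G$ with the vector of its values at the $T$ inputs, so that $\|g\|\le1$. Let $A=K_c+\varsigma^2I$. On positive definite matrices, define the nonnegative convex function

$$
F(B):=Y^\top B^{-1}Y+\operatorname{tr}(A^{-1}B).
$$

Concavity of the log-determinant gives $\log\det B\le\log\det A+\operatorname{tr}(A^{-1}(B-A))$. So an expert $k$ whose response covariance is $B$ satisfies

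$$
\Lambda_T(c_k,\varsigma^2)-\Lambda_T(c,\varsigma^2)\le\tfrac12\{F(B)-F(A)\}.\tag{9}
$$

Consider the experts $(b_1,\dots,b_M;g_1,\dots,g_J)$ with $b_i\in\mathcal B_i$ and arbitrary $J$. Choose one that minimizes $F(B)+(4\lambda+2)J$. A minimizer exists because each sublevel set is finite.

For this expert, put $e=B^{-1}Y$. The derivative of $F$ at $B$ in the direction $\Delta$ is

$$
F'(\Delta)=\operatorname{tr}(A^{-1}\Delta)-e^\top\Delta e.
$$

Whenever $B+\Delta\succeq I$, applying the resolvent identity twice gives

$$
F(B+\Delta)-F(B)=F'(\Delta)+e^\top\Delta(B+\Delta)^{-1}\Delta e\le F'(\Delta)+\|\Delta e\|^2.\tag{10}
$$

This condition holds whenever $B+\Delta$ is the response covariance of an expert. We compare the minimizer with three kinds of neighbors.

**Step 1: Adding a correction.** For $g\in\mathcal G$, minimality and the Sherman–Morrison formula give

$$
-(4\lambda+2)\le F(B+gg^\top)-F(B)=g^\top A^{-1}g-\frac{(g^\top e)^2}{1+g^\top B^{-1}g}\le1-\frac{(g^\top e)^2}2.
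$$

Thus

$$
(g^\top e)^2\le8\lambda+6\qquad\text{for every }g\in\mathcal G.\tag{11}
$$

**Step 2: Removing a correction.** For $j\in[J]$, minimality and (10) give

$$
4\lambda+2\le F(B-g_jg_j^\top)-F(B)\le2(g_j^\top e)^2.
$$

Therefore

$$
F'(-g_jg_j^\top)\ge(g_j^\top e)^2-1\ge2\lambda.\tag{12}
$$

**Step 3: Exchanging a dictionary element.** Let $b\in\mathcal B_i$ and $\Delta=K_b-K_{b_i}$. By (5), each row of $\Delta$ is an element of $\mathcal G$ multiplied by $\sqrt T\|b-b_i\|_\infty$. Hence (11) gives $\|\Delta e\|^2\le(8\lambda+6)T^2\epsilon_i^2$. Minimality and (10) then give

$$
F'(K_b-K_{b_i})\ge-(8\lambda+6)T^2\epsilon_i^2.\tag{13}
$$

By linearity, (13) holds for every $b\in\operatorname{conv}(\mathcal B_i)$.

**Step 4: Comparison with $c$.** Write $c=\sum_i\bar b_i$ with $\bar b_i\in\operatorname{conv}(\mathcal B_i)$. Then

$$
A-B=\sum_i(K_{\bar b_i}-K_{b_i})-\sum_jg_jg_j^\top.
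$$

Convexity, (12) and (13) imply

$$
F(A)-F(B)\ge F'(A-B)\ge2\lambda J-(8\lambda+6)T^2\sum_i\epsilon_i^2.
$$

Insert this into (9) and add $\log(1/\omega_{1,k})\le\lambda(M+J+2)$. The terms in $J$ cancel, which proves the theorem. ∎

### B.2 Proof of Theorem 2

Fix the stream and the kernel $c$. Let $N=\lceil C_0T^4(1+c(0))^2/\delta_T^2\rceil$, with $C_0$ sufficiently large in terms of $d$. We use the experts indexed by $(T,N)$. Their value of $\lambda$ is $\lesssim\log N\lesssim L$, and the factor in step 2 of Algorithm 1 costs $O(L)$. Steps 1–5 prove (a).

**Step 1: Rounding the frequencies.** Move each frequency $a$ to $\min\{N,(\lfloor Na\rfloor+1)/N\}$. This leaves $c(0)$ unchanged. At distances in $[\delta_T,\sqrt d]$, the first bound in (3) for $a<N$ and the second for $a\ge N$ show that the kernel changes by

$$
\lesssim c(0)\{N^{-1}+(N\delta_T)^{-1/2}\}.
$$

Here we used $d\ge2$. We treat the images of the shells in $S$ and the image of the remaining mass separately.

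**Step 2: The shells in $S$.** The image of each shell lies in an interval of length one. Apply Lemma 8 to it with $k\asymp\log N$ so large that $2(\sqrt d/2)^k/k!\le1/N$, and keep any one of the resulting measures. By (3), the total change in the kernel is at most $c(0)/N$ at distances up to $\sqrt d$.

After merging equal frequencies, at most $\min\{k|S|,N^2\}$ atoms remain. The kernel of each atom forms a singleton class.

**Step 3: The remaining mass.** Let $v=\sum_{n\notin S}\mu_n$ and $m=\lceil(Tv)^{2/(d+1)}\rceil$. Skip this step if $v=0$. Cover $[1/N,N]$ by $O(m\log N)$ disjoint intervals of the form $[a,(1+1/m)a)$. On each interval, write the measure as a sum of the fewest equal parts of mass at most $v/m$. This gives $O(m\log N)$ parts, whose masses $v_i$ satisfy $\sum_iv_i^2\le v^2/m$.

Apply Lemma 8 with $k=p$ to part $i$. The kernels of the resulting measures form a class whose convex hull contains the kernel of that part. To bound the diameter of this class, fix a distance $r$ and put $u=ar$, where $a$ is the left endpoint of the interval. By (3) and Lemma 8, two kernels in the class differ at $r$ by

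$$
\lesssim v_i\min\{1,(u/m)^p\}(1+u)^{-(d-1)/2}\le v_i\,m^{-(d-1)/2}.\tag{14}
$$

The last inequality holds because $p\ge(d-1)/2$.

**Step 4: Rounding the inputs and masses.** The total number $M$ of classes satisfies $M\lesssim L(|S|+m)$. Since $m\le N$, it also satisfies $M\lesssim N^2$.

The kernel constructed so far is $c(0)N$-Lipschitz in the distance, so rounding the inputs changes its Gram entries by $O(c(0)/N)$. Next, round all atom masses up to multiples of $N^{-3}$. Each class becomes a subset of $\mathcal B_N$, and each of its members moves by at most $pN^{-3}$.

Keeping the same convex coefficients gives a kernel $c'$ to which Theorem 1 applies. Let $K_{c'}$ be its Gram matrix at the rounded inputs. All the errors above total $O((1+c(0))(N\delta_T)^{-1/2})$, so the choice of $C_0$ ensures

$$
\max_{s,t}|(K_{c'}-K_c)_{st}|\le T^{-2}.\tag{15}
$$

By (14), the diameters of the rounded classes satisfy

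$$
T^2\sum_i\epsilon_i^2\lesssim(Tv)^2m^{-d}+T^2MN^{-6}\lesssim m+1,
$$

where the first term is absent if $v=0$.

**Step 5: Absorbing the rounding error.** Let $A=K_c+I$ and $A'=K_{c'}+(1+1/T)I$. By (15), $A\preceq A'\preceq(1+2/T)A$. Hence $Y^\top A'^{-1}Y\le Y^\top A^{-1}Y$ and $\log\det A'\le\log\det A+2$. That is,

$$
\Lambda_T(c',1+1/T)\le\Lambda_T(c,1)+1.
$$

Theorem 1 and (2) now give $\mathcal R_T(c)\lesssim L^2(1+|S|+m)$, which proves (a).

**Step 6: Proof of (b).** Put $D=D_T(c)$ and $m=\lceil(1+D)^{2/(d+1)}\rceil$. Take

$$
S=\{n:n<m\}\cup\{n:T\mu_n>(n+1)^{d-1}\}.
$$

Each $n\in S$ with $n\ge m$ contributes at least $m^{d-1}$ to $D$. Thus $|S|\le m+D/m^{d-1}\le2m$. Also $T\sum_{n\notin S}\mu_n\le D$, so (a) gives the claim.

**Step 7: Proof of (c).** Write $c(z)=\int e^{-a\|z\|^2}\nu(da)$ and round $a$ as in Step 1. The Gram entries change by $\lesssim c(0)(N^{-1}+e^{-N\delta_T^2})$.

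Cover $[1/N,N]$ by $O(\log N)$ disjoint intervals $[a,2a)$, and apply Lemma 8 on each with $k=\lceil\log_2N\rceil$. At distance $r$, the error per unit mass is at most

$$
2\,\frac{(ar^2/2)^k}{k!}e^{-ar^2}\le2^{1-k}\le\frac2N.
$$

This leaves $M\lesssim L^2$ atoms, each forming a singleton class. After the rounding in Step 4, (15) holds again. Step 5 and Theorem 1 give $\mathcal R_T(c)\lesssim L^3$. ∎

### B.3 Proof of Theorem 3

**Step 1: Upper bounds.** Here $L\lesssim\log T$. For $c\in\mathcal K_{\rm iso}^\beta$, Markov's inequality gives $\mu([m,\infty))\le m^{-2\beta}$. Apply Theorem 2(a) with $m=\lceil T^{2/(d+1+4\beta)}\rceil$ and $S=\{0,\dots,m-1\}$. For $\mathcal K_{\rm mix}$, apply Theorem 2(c).

**Step 2: Isotropic and stationary lower bounds.** Apply Lemma 10 with uniform $P_X$. The probability that $\delta_T<T^{-3}$ is $O(T^{2-3d})=o(1)$, and $\mathsf I(\theta;Y\mid X=x)\le J\log2$ for every $x$. Hence some design $x$ with $\delta_T\ge T^{-3}$ has $\mathsf I(\theta;Y\mid X=x)\gtrsim J$.

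On this design, the learner defines a joint density $\mathsf q_x$ for $Y$. If $P_{\theta,x}$ is the law of $Y$ under $c_\theta$, then

$$
\mathbb E[\mathcal R_T(c_\theta)\mid X=x]=2^{-J}\sum_\theta\mathrm{KL}(P_{\theta,x},\mathsf q_x)\ge\mathsf I(\theta;Y\mid X=x).\tag{16}
$$

So the worst-case regret is $\gtrsim T^{1/(1+\alpha)}$. The indices computed in Section 2.3 give the two stated bounds.

**Step 3: Lower bound for scale mixtures.** We use the theorem of Gao et al. (2010): the completely monotone functions on $[0,\infty)$ that are bounded by one have $\epsilon$-entropy of order $\log^3(1/\epsilon)$ in $\mathcal L_2[0,1]$.

Put $n=\lfloor T^{1/4}\rfloor$ and $\epsilon=4n^{-1/2}$. Choose an $\epsilon$-separated family $\Psi$ of such functions with $\log|\Psi|\gtrsim\log^3T$. By monotonicity, each $\psi\in\Psi$ is within $n^{-1/2}$ of $u\mapsto\psi(\lceil nu\rceil/n)$ in $\mathcal L_2[0,1]$. So any two members of $\Psi$ differ by at least $2n^{-1/2}$ at some point $i/n$ with $i\in[n]$. By Bernstein's theorem, the kernels

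$$
c_\psi(z):=e^{-T^4\|z\|^2}\psi(T^4\|z\|^2)
$$

belong to $\mathcal K_{\rm mix}$.

For each $i\in[n]$, form $k=\lfloor T/(2n)\rfloor$ pairs of inputs at distance $T^{-2}\sqrt{i/n}$. Leave the remaining inputs single. Place these clusters along one axis at mutual distances of at least $1/(2T)$. Then $\delta_T\ge T^{-3}$. Every row sum of $I+K_{c_\psi}$ is at most $3+Te^{-T^2/4}\le4$, so its operator norm is at most $4$.

The average product of the two responses over the $k$ pairs of type $i$ has mean $e^{-i/n}\psi(i/n)$ and variance $O(1/k)$. By Chebyshev's inequality and a union bound, these averages identify $\psi$ with error probability $O(n^2/k)=o(1)$. Thus there are disjoint sets of responses, one for each $\psi$, each having probability at least $1/2$ under its own kernel.

A learner with worst-case regret $R$ gives each of these sets probability at least $e^{-R}/2$. Therefore $R\ge\log(|\Psi|/2)\gtrsim\log^3T$. ∎

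## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 6

The lower bound follows from (7) and Lemma 10 by averaging (16) over $x$. If $\alpha=0$, the constant prediction $\mathrm N(0,1)$ has risk at most $T/2$, which gives the upper bound. Assume now that $\alpha>0$.

**Step 1: Norms of orbit kernels.** Let $c_\xi(z):=\int_Ge^{i\xi\cdot gz}dg$, where $dg$ is the Haar probability measure. Its spectral measure is the invariant probability measure on $G\xi$. All open balls of radius $2$ centered on this orbit have the same mass $\eta$, and every open unit ball has mass at most $\eta$.

Take a maximal $4$-separated subset of $G\xi$, with $k$ points. Then $k\eta\le1$. For any $\xi'$, the set $E(\xi')$ is covered by $k$ balls of radius $5+\|\xi-\xi'\|$. Thus $w(\xi')\lesssim k(1+\|\xi-\xi'\|)^d$, and Lemma 9 gives

$$
\|c_\xi\|_{\mathbb B}\lesssim(1+\|\xi-\xi'\|)^{d/2}\,w(\xi')^{-1/2}.\tag{17}
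$$

**Step 2: A countable dictionary.** By maximality of the family in (4), every orbit $G\xi$ contains a point $\xi_j+\zeta$ with $\|\zeta\|<2$. Multiply $e^{i\zeta\cdot z}$ by a fixed smooth cutoff that equals one on $\mathbb B$ and is supported in $(-2\sqrt d,2\sqrt d)^d$. Its Fourier series gives, with $\tau=\pi/(2\sqrt d)$,

$$
e^{i\zeta\cdot z}=\sum_{n\in\mathbb Z^d}a_n(\zeta)e^{i\tau n\cdot z},\qquad z\in\mathbb B.
$$

The coefficients decay faster than any power of $\|n\|$, uniformly over $\|\zeta\|\le2$. Since $\mathbb B$ is $G$-invariant and the orbit kernels are real, averaging over $G$ yields

$$
c_\xi=\sum_n\operatorname{Re}a_n(\zeta)\,c_{\xi_j+\tau n}\qquad\text{on }\mathbb B.
$$

Fix $\kappa>\alpha d$ and define

$$
h_{j,n}:=(1+\|\xi_j\|)^{-2\beta}(1+\|n\|)^{-\kappa-d/2}\,c_{\xi_j+\tau n}.
$$

Then all the functions $(1+\|\xi\|)^{-2\beta}c_\xi$ lie in a fixed multiple of the closed absolutely convex hull of $\{h_{j,n}\}$ in $\mathcal L_2(\mathbb B)$. So does every $c\in\mathcal K_G^\beta$, because $c=\int c_\xi\,\rho(d\xi)$.

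By (4) and (17), $\|h_{j,n}\|_{\mathbb B}\lesssim j^{-\alpha}(1+\|n\|)^{-\kappa}$. Since $\kappa/\alpha>d$, only $O(\epsilon^{-1/\alpha})$ of these functions have norm at least $\epsilon$.

**Step 3: Entropy and risk.** We use the theorem of Ball and Pajor (1990): if a sequence in a Hilbert space satisfies $\|h_l\|\lesssim l^{-\alpha}$ with $\alpha>0$, then its absolutely convex hull has $\epsilon$-entropy $\lesssim\epsilon^{-2/(1+2\alpha)}$.

It follows that $\mathcal K_G^\beta$ can be partitioned into at most $2T\exp(C\epsilon^{-2/(1+2\alpha)})$ cells, within each of which $\|c-c'\|_{\mathbb B}\le\epsilon$ and $|c(0)-c'(0)|\le1/T$. Aggregate one kernel from each cell with uniform initial weights.

For $A,A'\succeq I$, bounding the KL divergence by its symmetrization gives

$$
\mathrm{KL}\big(\mathrm N(0,A),\mathrm N(0,A')\big)\le\tfrac12\operatorname{tr}\{A^{-1}(A-A')A'^{-1}(A-A')\}\le\tfrac12\|A-A'\|_F^2.
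$$

For two kernels in the same cell, the bounded design density gives $\mathbb E\|K_c-K_{c'}\|_F^2\lesssim1+T^2\epsilon^2$. Hence, by (2),

$$
\mathbb E\,\mathcal R_T(c)\lesssim\epsilon^{-2/(1+2\alpha)}+\log T+T^2\epsilon^2.
$$

Taking $\epsilon=T^{-(1+2\alpha)/(2+2\alpha)}$ completes the proof. ∎

### C.2 Proof of Theorem 7

The excess risk is nonnegative because $\mathbb E\,\mathcal R_T(c)$ is a KL divergence. For $u\le1$ we have $\mathbb P(\delta_T<u)\lesssim T^2u^d$, so $\mathbb EL^2\lesssim\log^2T$. By (7) and Theorem 2(b), it remains to show that $D:=D_T(c)\lesssim\Gamma_T(c)$.

Scale down the radial measure on each shell so that its mass becomes $\min\{\mu_n,(n+1)^{d-1}/T\}$. The resulting kernel $c'$ satisfies

$$
0\preceq K_{c'}\preceq K_c,\qquad\operatorname{tr}K_{c'}=Tc'(0)=D.
$$

A unit ball meets at most three shells. It covers a fraction $\lesssim(n+1)^{-(d-1)}$ of any sphere centered at the origin with radius in $[n,n+1)$. So the spectral measure of $c'$ gives each unit ball mass $\lesssim1/T$. Lemma 9 and $c'(0)\le1$ give

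$$
\mathbb E\|K_{c'}\|_F^2\lesssim Tc'(0)^2+T^2\|c'\|_{\mathbb B}^2\lesssim D.
$$

Write this bound as $\mathbb E\|K_{c'}\|_F^2\le CD$ with $C\ge1$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,

$$
2\Gamma_T(c)\ge\mathbb E\log\det(I+C^{-1}K_{c'})\ge\frac DC-\frac{CD}{2C^2}=\frac D{2C}.
$$

Finally, $2/(d+1)\le2/3$, so the excess risk is $o(\Gamma_T(c))$ when $\Gamma_T(c)/\log^6T\to\infty$. ∎
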